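# The Worst-Case Block Order in Exact Semidefinite Formulations of Regularized Total Least Squares Is Θ(√n)

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the minimization of a ratio of two quadratic functions of $n$ variables under one quadratic form constraint, a problem that contains Regularized Total Least Squares (RTLS). Beck, Ben-Tal and Teboulle solve it through a sequence of convex problems, each expressible by $2\times2$ linear matrix inequalities (LMIs). The known formulations as a single convex problem use an LMI of order $n+1$. We ask how small the LMIs can be in one exact formulation whose constraints do not depend on the linear and constant terms of the numerator, that is, on the right-hand side in RTLS. Under the standard definiteness assumptions, finitely many LMIs of order at most $4\sqrt n+4$ always suffice. This is optimal up to a constant factor: for $n\ge420k^2$ there is an RTLS problem for which no finite number of LMIs of order $k$ suffices. For almost all overdetermined RTLS problems with a square regularization matrix and $n\ge3$, the smallest order is exactly 3. However, for large $n$ the number of such LMIs cannot be bounded in terms of $n$.

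## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathcal F}\frac{f_1(x)}{f_2(x)},\qquad \mathcal F=\{x\in\mathbb R^n:\ U_0^2\le x^TTx\le U^2\},\tag{1}$$

where $f_i(x)=x^TA_ix-2b_i^Tx+c_i$, all matrices are symmetric, and $0\le U_0<U$. We work in the two cases treated by Beck, Ben-Tal and Teboulle [2].

**Assumption 1** $f_2>0$ on $\mathcal F$. Moreover, either $T\succ0$, or $T\succeq0$, $U_0=0$ and $A_2\succ0$.

The motivating instance is the RTLS problem

$$\min\left\{\frac{\|Ax-b\|^2}{1+\|x\|^2}:\ \|Lx\|\le U\right\},\qquad A\in\mathbb R^{m\times n}.\tag{2}$$

The method of [2] searches over a parameter $\alpha$ and minimizes $f_1-\alpha f_2$ over $\mathcal F$ at each step. This subproblem involves only two quadratic forms. Simultaneous diagonalization turns it into a separable convex problem [5], and in fact into a conic quadratic one [4]. Thus LMIs of order 2 suffice in every dimension, and the same constraints serve for all $b_1$ and $c_1$.

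The search over $\alpha$ can be avoided. Beck and Teboulle [3] reformulated the problem over an ellipsoid as one semidefinite program, and extensions appear in [14, 17]. These programs contain an LMI of order $n+1$. We ask whether one can have both a single convex problem and small LMIs.

Questions of this kind have been studied for other convex sets. Fawzi [9] proved that the $3\times3$ semidefinite cone is not conic quadratic representable. Averkov [1] and Saunderson [18] obtained lower bounds on the block order from neighborliness properties. Scheiderer [19] proved that order 2 suffices for every closed convex semialgebraic set in the plane. His theorem applies to three *homogeneous* quadratic forms, but it does not allow linear terms to vary. To our knowledge, neither an upper bound $o(n)$ nor a lower bound exceeding 2 was known for (1) or (2).

For exact formulations whose constraints are independent of $(b_1,c_1)$, we prove the following.

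1. Under Assumption 1, order at most $4\sqrt n+4$ suffices (Theorem 4.2).
2. If $n\ge420k^2$, then order $k$ fails for some RTLS problem. Near that problem, the number of blocks of order $k$ required exceeds every bound (Theorem 4.3).
3. If $m>n\ge3$ and $L$ is square, then the smallest order for (2) is 3 for almost all $(A,L)$ (Theorem 4.1).

So the conic quadratic subproblems of [2] can almost never be merged into one conic quadratic formulation, and in the worst case the order $n+1$ can be reduced to $\Theta(\sqrt n)$ and no further. These are results about exact representation. Our upper bounds do not control the number of blocks, and we make no claim about running time.

Section 2 defines formulations. Section 3 reduces their existence to a decomposition problem for matrix pencils. The main results are proved in Section 4, except for the construction of one pencil, which occupies Section 5. The appendix lists the known results that we use.

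## 2 Exact Formulations

Fix $A_1$, $f_2$ and $\mathcal F$, and let $d=(b_1,c_1)$ vary. In (1), $d$ ranges over $\mathbb R^{n+1}$. In (2), it ranges over the pairs $(A^Tb,\|b\|^2)$ with $b\in\mathbb R^m$. Let $F_d$ be the objective function and $\alpha_d$ its infimum over $\mathcal F$, which is finite by Assumption 1. The following definition is modeled on [8].

**Definition 2.1** A *formulation of order $k$* consists of

- a set $P$ in a finite-dimensional space, described by linear equations and finitely many LMIs (*blocks*) of order at most $k$,
- a point $z_x\in P$ for each $x\in\mathcal F$, and
- an affine function $\ell_d$ for each $d$,

such that $\ell_d(z_x)=F_d(x)$ and $\inf_P\ell_d=\alpha_d$ for all $x$ and $d$.

The set $P$ may depend arbitrarily on the fixed data, and $\ell_d$ may depend arbitrarily on $d$. Since second-order cones are representable by $2\times2$ blocks, order 2 covers conic quadratic programs.

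We use the following form of the factorization theorem of [10].

**Lemma 2.1** If there is a formulation of order $k$ with $N$ blocks, then

$$F_d(x)-\alpha_d=\sum_{i=1}^N\|S_i(d)R_i(x)\|_F^2\qquad\text{for all }x\in\mathcal F\text{ and all }d,\tag{3}$$

where $S_i(d)$ and $R_i(x)$ are symmetric $k\times k$ matrices and each $R_i$ is semialgebraic.

**Proof:** Restrict to the affine hull of $P$, and compress each block to its range at a relative interior point of $P$. The resulting description is strictly feasible. Conic duality, followed by padding with zeros, gives

$$F_d(x)-\alpha_d=\sum_i\operatorname{tr}\big(X_i(x)Y_i(d)\big),\qquad X_i(x),\,Y_i(d)\succeq0.$$

Keep the $Y_i(d)$ fixed and regard these identities as equations for the $X_i$. They depend linearly on the tuples $(Y_1(d),\dots,Y_N(d),d,\alpha_d,1)$, so finitely many of them imply the rest. By Theorem A.1, the $X_i(x)$ can be chosen semialgebraically. Take $R_i=X_i^{1/2}$ and $S_i=Y_i^{1/2}$. $\square$

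## 3 A Schematic Formulation

Let $\mathcal S=\operatorname{span}\{A_1,A_2,T\}$. We say that a set of positive semidefinite matrices has *width at most $\kappa$* if there are finitely many subspaces $V_i\subseteq\mathbb R^n$ of dimension at most $\kappa$ such that every member of the set is a sum of matrices $ww^T$ with $w\in\bigcup_iV_i$. This is a coordinate-free version of factor width [7], and it is invariant under congruence. Write $\mathcal S_+$ for the set of positive semidefinite members of $\mathcal S$.

**Proposition 3.1** If $\mathcal S_+$ has width at most $\kappa$, then (1) has a formulation of order $\kappa+1$.

**Proof:** Write $f_i(x)=\tilde x^TM_i\tilde x$ with $\tilde x=(x^T,1)^T$. Let $P$ consist of the symmetric matrices $Z=\begin{pmatrix}X&\xi\\ \xi^T&\tau\end{pmatrix}$ such that

$$\operatorname{tr}(M_2Z)=1,\qquad U_0^2\tau\le\operatorname{tr}(TX)\le U^2\tau,\qquad Z\succeq0\text{ on each }V_i\oplus\mathbb R.$$

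Set $z_x=\tilde x\tilde x^T/f_2(x)$ and $\ell_d(Z)=\operatorname{tr}(M_1Z)$. We must show that $\ell_d\ge\alpha_d$ on $P$.

By Lemma A.1, there are $\mu,\mu'\ge0$ and $M\succeq0$ with

$$f_1(x)-\alpha_df_2(x)=\tilde x^TM\tilde x+\mu(U^2-x^TTx)+\mu'(x^TTx-U_0^2).$$

The leading block $H$ of $M$ lies in $\mathcal S_+$, and $\tilde x^TM\tilde x=(x-y)^TH(x-y)+\beta$ for some $y$ and some $\beta\ge0$. A decomposition of $H$ therefore writes $M$ as a sum of matrices $\tilde w\tilde w^T$, each with $\tilde w$ in some $V_i\oplus\mathbb R$. Hence $\ell_d(Z)-\alpha_d\ge\operatorname{tr}(MZ)\ge0$ on $P$. $\square$

For RTLS, a converse holds on hyperplanes. Suppose that $m>n$ and that $A$ and $L$ have full column rank. Put $T=L^TL$ and

$$\lambda(\mu)=\lambda_{\min}(A^TA+\mu T),\qquad H(\mu)=A^TA+\mu T-\lambda(\mu)I,\qquad \mu_0=\frac{\lambda_{\min}(A^TA)}{\lambda_{\max}(T)}.$$

**Proposition 3.2** In this setting, suppose that (2) has a formulation of order $k$ with $N$ blocks. Then for a dense set of unit vectors $\nu$ there are subspaces $V_1,\dots,V_{Nk^2}\subseteq\nu^\perp$ of dimension at most $k-1$ with the following property. For every $\mu\in[0,\mu_0]$ there are $w_i\in V_i$ such that

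$$v^TH(\mu)v=\sum_i(w_i^Tv)^2\qquad\text{for all }v\in\nu^\perp.\tag{4}$$

**Proof:** Let $\Sigma=\{x:x^TTx=U^2\}$. By Theorem A.1, there is a dense set of points $y\in\Sigma$ near which every $R_i|_\Sigma$ in (3) is $C^1$ and is either identically zero or nowhere zero. Fix such a point and let $\nu=Ty/\|Ty\|$. These normals are dense in the unit sphere.

Let $\mu\in[0,\mu_0]$ and $H=H(\mu)$. Then $0\preceq H\preceq A^TA$, so $H(A^TA)^{-1}H\preceq H$. Since $m>n$, there is a vector $b$ with

$$A^Tb=Hy,\qquad\|b\|^2=y^THy+\lambda(\mu)+\mu U^2.$$

For this $b$,

$$\|Ax-b\|^2-\lambda(\mu)(1+\|x\|^2)=(x-y)^TH(x-y)+\mu(U^2-x^TTx).$$

Thus the optimal value is $\lambda(\mu)$, and on $\Sigma$ identity (3) reads

$$\frac{(x-y)^TH(x-y)}{1+\|x\|^2}=\sum_i\|S_iR_i(x)\|_F^2.$$

Setting $x=y$ gives $S_iR_i(y)=0$. Letting $x\to y$ along $\Sigma$ in a tangent direction $v$ then gives

$$\frac{v^THv}{1+\|y\|^2}=\sum_i\|S_i\,DR_i(y)[v]\|_F^2.$$

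If $R_i$ vanishes near $y$, its term is zero. Otherwise the rows of $S_i$ lie in $\ker R_i(y)$, which has dimension at most $k-1$. Each entry in column $j$ of $S_iDR_i(y)[v]$ is then a functional $v\mapsto\xi^TDR_i(y)[v]e_j$ with $\xi\in\ker R_i(y)$. These functionals form a space of dimension at most $k-1$ that does not depend on $\mu$. $\square$

Two questions remain. How small a width can be guaranteed for a space spanned by three matrices? For which pencils is (4) impossible?

## 4 Analysis and Main Results

By Assumption 1, $\mathcal S$ contains a positive definite matrix. When bounding the width from above, we may apply a congruence and assume that $I\in\mathcal S$. It then suffices to treat the singular members of $\mathcal S_+$.

We will twice use the following fact. A symmetric matrix close to $I$ is diagonally dominant, and hence is a nonnegative combination of the matrices $\xi\xi^T$ with $\xi=e_i$ or $\xi=e_i\pm e_j$.

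### 4.1 The Generic Case

**Theorem 4.1**

1. If Assumption 1 holds and every nonzero member of $\mathcal S_+$ has rank at least $n-1$, then (1) has a formulation of order 3.
2. Let $m>n\ge3$, and let $A$ and $L$ have full column rank. Suppose that the least eigenvalue of $A^TA$ is simple and that its eigenvector is not an eigenvector of $L^TL$. Then (2) has no formulation of order 2.

Consequently, for $m>n\ge3$ and almost all $(A,L)\in\mathbb R^{m\times n}\times\mathbb R^{n\times n}$, the smallest order for (2) is 3.

**Proof:** 1. The singular members of $\mathcal S_+$ with trace one form a compact set, so it suffices to treat a neighborhood of one of them. After a congruence, this member is $\operatorname{diag}(I_{n-1},0)$. Every nearby singular matrix has the form $(I,h)^TC(I,h)$, with $h\in\mathbb R^{n-1}$ and $C$ close to $I_{n-1}$. Decomposing $C$ as above produces the vectors $(\xi^T,h^T\xi)^T$. They lie in finitely many planes that do not depend on $h$. Now apply Proposition 3.1.

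2. For small $\mu\ge0$, let $u(\mu)$ be an analytic unit null vector of $H(\mu)$. By hypothesis, $H'u=(T-\lambda'I)u\ne0$ for small $\mu$. Since $Hu'=-H'u$, also $u'\neq0$.

Fix a small $\mu_1>0$. As $n\ge3$, there is a unit vector $\nu_1\perp u(\mu_1)$ that is neither orthogonal to $u'(\mu_1)$ nor parallel to $H'(\mu_1)u(\mu_1)$. Choose $\nu$ near $\nu_1$ from the dense set in Proposition 3.2. The implicit function theorem gives $\mu_*$ near $\mu_1$ such that $u_*=u(\mu_*)$ is orthogonal to $\nu$ and $H'(\mu_*)u_*\notin\mathbb R\nu$.

For $k=2$, (4) says that $H(\mu)=\sum_i\beta_i(\mu)\bar w_i\bar w_i^T$ on $\nu^\perp$, with fixed vectors $\bar w_i$ and $\beta_i\ge0$. The smooth nonnegative function $u_*^TH(\mu)u_*$ vanishes at $\mu_*$, so it is $O((\mu-\mu_*)^2)$. The same bound follows for each $\beta_i$ with $\bar w_i^Tu_*\ne0$, and hence for $v^TH(\mu)u_*$ for every $v\perp\nu$. Thus $H'(\mu_*)u_*\in\mathbb R\nu$, a contradiction.

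Finally, symmetric matrices with a repeated eigenvalue form a set of codimension two. For almost all $(A,L)$, therefore, no matrix $\cos\theta\,A^TA+\sin\theta\,L^TL$ has a repeated eigenvalue, and part 1 applies. The hypotheses of part 2 also hold almost everywhere. $\square$

**Example:** Let $A$ be $\operatorname{diag}(1,\dots,n)$ with a zero row appended. Let $L$ be the square difference matrix, with $1$ on the diagonal and $-1$ just below it. Every nonscalar member of $\mathcal S$ is either unreduced tridiagonal or diagonal with distinct entries, so its eigenvalues are simple. Also, $e_1$ is not an eigenvector of $L^TL$. The smallest order is therefore 3 for every $n\ge3$.

### 4.2 The Upper Bound

The difficulty in general is that many eigenvalues may be tangent to the least one to high order. Let $G(s)=G_0+sG_1$ be a symmetric pencil of order $n\ge4$. By Theorem A.2, near $s=0$ it has analytic eigenvalues $\lambda_i(s)$ and analytic orthonormal eigenvectors $u_i(s)$. Number them so that $\lambda_1\le\dots\le\lambda_n$ for small $s>0$, and put

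$$\gamma_i=\lambda_i-\lambda_1,\qquad H=G-\lambda_1I,\qquad r=\lceil2\sqrt n\,\rceil,\qquad\delta=\lfloor2n/r\rfloor.$$

All comparisons and estimates in this subsection refer to $s\downarrow0$.

**Lemma 4.1** There is a nonzero real polynomial $p(s,t)$ of degree at most $\delta$ with $p(s,\lambda_1(s))=O(\gamma_r(s))$.

**Proof:** Suppose that one function occurs at least $r/2$ times among $\lambda_1,\dots,\lambda_r$. It is a root of an irreducible factor $p$ of $\det(tI-G(s))$ whose multiplicity is at least $r/2$. Then $\deg p\le2n/r$, and the estimate holds because this function differs from $\lambda_1$ by at most $\gamma_r$.

Otherwise $\gamma_r$ vanishes at $0$ to some finite order $M$. At least $r^2/2$ ordered pairs $i,j\le r$ satisfy $\lambda_i\not\equiv\lambda_j$, and for each of them $\lambda_i-\lambda_j=O(s^M)$. Consider the product of $\lambda_i-\lambda_j$ over all ordered pairs $i,j\le n$ with $\lambda_i\not\equiv\lambda_j$. Up to sign, it is a coefficient of the characteristic polynomial of $G\otimes I-I\otimes G$. It is therefore a nonzero polynomial in $s$ of degree at most $n^2$. Hence

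$$M\le2n^2/r^2<(\delta+1)(\delta+2)/2.$$

The requirement $p(s,\lambda_1)=O(s^M)$ imposes only $M$ linear conditions on $p$, so it has a nonzero solution. $\square$

The next lemma replaces each eigenvector by a vector that stays in a small fixed subspace.

**Lemma 4.2** For each $j$ there is an analytic vector $w_j(s)$, with values in a fixed subspace of dimension at most $\delta+1$, such that $w_j(0)=u_j(0)$ and

$$u_i^Tw_j=O\big(s(\gamma_i+\gamma_r)\big)\qquad\text{whenever }\lambda_i\not\equiv\lambda_j.\tag{5}$$

**Proof:** Put $x=u_j(0)$ and $\Pi=\sum_{\lambda_i\equiv\lambda_j}u_iu_i^T$. At most $\delta$ distinct functions $\lambda_i$ satisfy $p(s,\lambda_i)\equiv0$. By Lagrange interpolation there is a polynomial $g(s,t)$ in $t$, of degree less than $\delta$ and with coefficients meromorphic at $s=0$, that on these roots equals $1$ when $\lambda_i\equiv\lambda_j$ and $0$ otherwise. We allow $g=0$.

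The vector $\Pi x-g(s,G)x$ has no component along the eigenvectors belonging to these roots. Hence

$$\Pi x=g(s,G)x+p(s,G)z$$

for some meromorphic vector $z(s)$. Split the Laurent series as $g=g_-+sg_+$ and $z=z_-+sz_+$, where $g_-$ and $z_-$ contain the nonpositive powers of $s$. Then

$$y:=g_-(s,G)x+p(s,G)z_-=\Pi x-s\,g_+(s,G)x-s\,p(s,G)z_+.$$

The first expression contains no power of $s$ above $\delta$, and the second is analytic. So $y$ is a polynomial of degree at most $\delta$ with $y(0)=x$.

Define $w_j=y+s\,g_+(s,\lambda_1)x$. It lies in the span of the coefficients of $y$. If $\lambda_i\not\equiv\lambda_j$, then

$$u_i^Tw_j=-s\big(g_+(s,\lambda_i)-g_+(s,\lambda_1)\big)u_i^Tx-s\,p(s,\lambda_i)\,u_i^Tz_+.$$

Since $p(s,\lambda_i)=p(s,\lambda_1)+O(\gamma_i)$, Lemma 4.1 gives (5). $\square$

**Theorem 4.2** Under Assumption 1, problem (1) has a formulation of order at most $4\sqrt n+4$.

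**Proof:** We show that $\mathcal S_+$ has width at most $4\sqrt n+3$. This is trivial for $n<4$. Otherwise write $\mathcal S=\operatorname{span}\{I,B_1,B_2\}$. Every singular member of $\mathcal S_+$ is a nonnegative multiple of $G-\lambda_{\min}(G)I$, where $G=\beta_1B_1+\beta_2B_2$ and $\max(|\beta_1|,|\beta_2|)=1$. By compactness, it suffices to treat $H(s)$ for one pencil and small $s\ge0$. The single matrix $H(0)$ has width one, so let $s>0$.

Add to $w_j$ a combination of $u_1(0),\dots,u_r(0)$ so that the resulting vector $\hat w_j$ satisfies $u_i^T\hat w_j=\delta_{ij}$ for all $i\le r$, where $\delta_{ij}$ is the Kronecker symbol. The matrix of this linear system tends to $I_r$. The correction is thus $O(s)$ in all cases, and by (5) it is $O(s\gamma_r)$ when $\gamma_j>\gamma_r$. Therefore

$$u_i^T\hat w_j=\begin{cases}\delta_{ij},&i\le r,\\ \delta_{ij}+O(s),&i>r,\ \gamma_j\le\gamma_i,\\ O(s\gamma_i),&i>r,\ \gamma_j>\gamma_i.\end{cases}$$

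Let $J=\{j:\gamma_j\not\equiv0\}$. These estimates show that $\hat w_j\perp\ker H$ for $j\in J$. They also show that

$$C=\Big((\gamma_j/\gamma_i)^{1/2}\,u_i^T\hat w_j\Big)_{i,j\in J}\longrightarrow I.$$

If $W$ is the matrix with columns $\sqrt{\gamma_j}\,\hat w_j$, $j\in J$, then $WC^{-1}$ has columns $\sqrt{\gamma_j}\,u_j$. Hence $H=W(C^TC)^{-1}W^T$.

For small $s$ the middle factor is diagonally dominant. So $H$ is a sum of matrices $ww^T$ in which each $w$ is a combination of at most two vectors $\hat w_i,\hat w_j$. For each pair $i,j$, these combinations lie in a fixed subspace of dimension at most

$$2(\delta+1)+r\le4\sqrt n+3.$$

Proposition 3.1 completes the proof. $\square$

### 4.3 The Lower Bound

We need a pencil with a small positive eigenvalue to which vectors from fixed small subspaces cannot contribute enough. The following result is proved in Section 5.

**Proposition 4.1** Let $k\ge1$ and $n\ge420k^2$. There is a real symmetric pencil $G(s)=G_0+sG_1$ of order $n$ with the following property. For small $s>0$, the matrix $H(s)=G(s)-\lambda_{\min}(G(s))I$ has an eigenvalue $\gamma(s)>0$ with a two-dimensional eigenspace $\mathcal U(s)$, and for every subspace $V$ of dimension at most $k$,

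$$\sup\big\{|u^Tw|:\ u\in\mathcal U(s),\ w\in V\cap\operatorname{range}H(s),\ \|u\|,\|w\|\le1\big\}=o\big(\sqrt{\gamma(s)}\big)\tag{6}$$

as $s\downarrow0$.

**Theorem 4.3** Let $k\ge1$ and $n\ge420k^2$. There are $A\in\mathbb R^{(n+1)\times n}$ and a nonsingular $L\in\mathbb R^{n\times n}$ such that (2) has no formulation of order $k$, for any $U>0$. Moreover, for every $N$ there is a neighborhood of $(A,L)$ in which no instance has a formulation of order $k$ with at most $N$ blocks.

**Proof:** Choose $\beta$ so that $G_0+\beta I$ and $G_1+\beta I$ are positive definite, and factor them as $A^TA$ and $L^TL$. The matrices $H(\cdot)$ in Propositions 3.2 and 4.1 then coincide. It suffices to prove the second assertion.

Suppose that a sequence of instances tending to $(A,L)$ has formulations of order $k$ with $N$ blocks. Apply Proposition 3.2 to each instance, and pass to a subsequence along which $\nu$ and all the subspaces $V_i$ converge. The vectors $w_i$ in (4) are bounded. Hence (4) holds for $(A,L)$, with the limiting $\nu$ and $V_i$, at every $\mu=s\in(0,\mu_0)$.

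On $\nu^\perp$ we have $|w_i^Tv|\le(v^TH(s)v)^{1/2}$. By the Hahn–Banach theorem, some $\tilde w_i\in w_i+\mathbb R\nu$ satisfies this inequality on all of $\mathbb R^n$. Then $\tilde w_i\in\operatorname{range}H(s)$ and $\|\tilde w_i\|^2\le\lambda_{\max}(H(s))$. Also, $\tilde w_i$ lies in the fixed subspace $V_i+\mathbb R\nu$, of dimension at most $k$.

Choose a unit vector $u\in\mathcal U(s)\cap\nu^\perp$. By (4) and (6),

$$\gamma(s)=u^TH(s)u=\sum_{i=1}^{Nk^2}(\tilde w_i^Tu)^2=o(\gamma(s)),$$

which is impossible. $\square$

**Remark 4.1** Taking $\beta$ large makes the condition numbers of $A$ and $L$ arbitrarily close to one. Also, the second assertion holds on open sets. Thus a formulation whose number of blocks is bounded by a function of $n$ needs order $\Omega(\sqrt n)$ even if it is required only for generic data. In particular, for $n\ge3780$ the number of blocks of order 3 in Theorem 4.1 has no such bound.

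## 5 Construction of the Pencil

Throughout this section,

$$e=104k,\qquad c=2k,\qquad\delta=25k.$$

We construct a complex Hermitian pencil of order $ce+2$. Its least eigenvalue has multiplicity $c$ and runs along a smooth curve $\Gamma$ of degree $e$. The next eigenvalue runs along a conic that touches $\Gamma$ to order $e$.

An isospectral transformation then produces two effects. First, the vectors of a small subspace that lie in the range of $H$ are generated by polynomial vectors of low degree. Second, such polynomial vectors must be orthogonal to the eigenvector on the conic. The passage between pencils and bundles on curves is classical; see [20].

### 5.1 The Two Curves

Let $q(s,t)=t^2-s^2-1$. This is the characteristic polynomial of

$$D_2(s)=\begin{pmatrix}s&1\\1&-s\end{pmatrix},$$

whose least eigenvalue is $\hat\lambda(s)=-\sqrt{1+s^2}$. Choose distinct $\tau_1,\dots,\tau_{e/2}\in(0,1)$. The points $z_j=\big(\mathrm i\sqrt{1-\tau_j^2},\,\tau_j\big)$ and their conjugates lie on the conic $q=0$.

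**Lemma 5.1** There is a real symmetric pencil $D_0(s)$ of order $e$ such that $p(s,t)=\det(tI-D_0(s))$ has the following properties.

1. The complex projective curve $\Gamma$ defined by $p$ is smooth.
2. $p(z_j)=0$ and $\partial_tp(z_j)\ne0$ for all $j$.
3. The least eigenvalue $\lambda(s)$ of $D_0(s)$ satisfies $\gamma(s):=\hat\lambda(s)-\lambda(s)\sim\beta s^e$ as $s\to0$, with $\beta>0$.

**Proof:** Consider the linear system

$$p=q\psi+\epsilon\,(t+1)^{e/2}\prod_j(t-\tau_j),\qquad\deg\psi\le e-2.$$

Its base points are $(0,-1)$, the $z_j$ and the $\bar z_j$. At each of them $\partial_tq\ne0$, so a general member has $\partial_tp\ne0$ there. By Bertini's theorem, a general member is smooth elsewhere as well.

Let $\psi_0=\prod_{j=1}^{e/2-1}(t^2-r_j^2(1+s^2))$ with distinct $r_j\in(0,1)$. The homogenization of $q\psi_0$ has $e$ simple real roots in $t$ at every nonzero real value of the other two variables. This property is open. Choose a general real pair $(\psi,\epsilon)$ near $(\psi_0,0)$ and scale $p$ to be monic in $t$. Theorem A.3 provides $D_0$.

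The least root of $p(0,\cdot)$ is $-1$, and it is simple. Since $p(s,\hat\lambda(s))$ vanishes to order exactly $e$, property 3 holds for the appropriate sign of $\epsilon$. $\square$

Let $D_1$ be the direct sum of $c$ copies of $D_0$, and let $D=D_1\oplus D_2$. For $v\in\mathbb C^{ce+2}$, we denote the two corresponding components by $[v]_1$ and $[v]_2$.

### 5.2 An Isospectral Transformation

The next lemma is a form of the dressing transformation of soliton theory [21]. We include the short proof.

**Lemma 5.2** Let $\zeta_j$ be finitely many distinct points in the open upper half-plane, and let $a_j$ be an eigenvector of $D(\bar\zeta_j)$. There is a rational matrix function

$$Q(s)=I-\sum_j\frac{a_j\rho_j}{s-\bar\zeta_j},\tag{7}$$

with constant row vectors $\rho_j$, such that $Q(s)$ is unitary for real $s$ and $a_j^*Q(\zeta_j)=0$ for all $j$. Moreover, $G=Q^{-1}DQ$ is a Hermitian pencil $G_0+sG_1$.

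**Proof:** Let $Y$ have columns $a_j$, let $Z=\operatorname{diag}(\zeta_j)$, and put $C_{jl}=a_j^*a_l/(\zeta_j-\bar\zeta_l)$. The matrix $\mathrm iC$ is the Gram matrix of the independent functions $\theta\mapsto\exp(-\mathrm i\bar\zeta_j\theta)a_j$ on $(0,\infty)$. So $C$ is invertible and $C^*=-C$. Define

$$Q(s)=I-Y(sI-Z^*)^{-1}C^{-1}Y^*.$$

Then $a_j^*Q(\zeta_j)=0$. The identity $ZC-CZ^*=Y^*Y$ gives $Q(\bar s)^*Q(s)=I$.

The function $G(s)=Q(\bar s)^*D(s)Q(s)$ has at most a simple pole at $\bar\zeta_j$. Its residue is $-Q(\zeta_j)^*D(\bar\zeta_j)a_j\rho_j$, which vanishes because $a_j$ is an eigenvector. Since $G(\bar s)^*=G(s)$, there is no pole at $\zeta_j$ either. Thus $G$ is a polynomial with at most linear growth, and it is Hermitian on the real line. $\square$

### 5.3 Choosing the Transformation

Since $\Gamma$ is smooth, the cokernel of the homogenization of $tI-D_0(s)$ is a line bundle $\mathcal N$ on $\Gamma$. The exact sequence

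$$0\to\mathcal O_{\mathbb P^2}(-1)^e\to\mathcal O_{\mathbb P^2}^e\to\mathcal N\to0$$

gives $\chi(\mathcal N)=e$. Put

$$E_0=\mathcal N(\bar z_1+\dots+\bar z_{e/2})^{\oplus c},\qquad\text{so that }\chi(E_0)=ch\text{ with }h=3e/2.$$

At an affine point of $\Gamma$ other than the $\bar z_j$, the fiber of $E_0$ is the cokernel of $tI-D_1(s)$.

Let $K$ be the canonical bundle of $\Gamma$. Choose affine points $x_1,\dots,x_J\in\Gamma$ and nonzero functionals $\phi_j$ on the fibers $(E_0)_{x_j}$ with the following property.

**(R)** If $\Phi\in H^0(\operatorname{End}E_0\otimes K)$ and $\Phi(x_j)$ preserves $\ker\phi_j$ for all $j$, then $\Phi$ is scalar.

This is done one point at a time. The conditions on $\Phi$ are linear, the space is finite-dimensional, and a nonscalar $\Phi$ is nonscalar at all but finitely many points. We may therefore also require that $\partial_tp(x_j)\ne0$, and that the $s$-coordinates of all the $x_j$ and $z_j$ are distinct and lie in the upper half-plane. With the points fixed, (R) is a nonempty Zariski open condition on the $\phi_j$.

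Given also nonzero vectors $a_j\in(E_0)_{\bar x_j}$, let $E=E(\phi,a)$ be the following elementary modification of $E_0$. Its sections are the sections $\sigma$ of $E_0$ that satisfy $\phi_j\sigma(x_j)=0$ and are allowed a simple pole at $\bar x_j$ with residue in $\mathbb Ca_j$. This is a vector bundle of rank $c$ with $\chi(E)=ch$.

Global sections $\sigma_1,\dots,\sigma_l$ of $E$ form a *circuit* if they are minimally dependent over the function field of $\Gamma$. Their relation $\sum_i\pi_i\sigma_i=0$ then defines a map $\pi:\Gamma\to\mathbb P^{l-1}$. The *degree* of the circuit is $\deg\pi^*\mathcal O(1)$. The next lemma is in the spirit of the bounds of [15] on subbundles of a general bundle.

**Lemma 5.3** For $(\phi,a)$ outside a countable union of proper subvarieties, every circuit of at most $k$ sections of $E(\phi,a)$ has degree at most $3ke$.

**Proof:** A circuit of one section has degree zero. Fix $2\le l\le k$ and $d$. Suppose that circuits of size $l$ and degree $d$ occur for a Zariski dense set of parameters satisfying (R). It suffices to show that $d\le3ke$.

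*Fixing the relation.* No coordinate of $\pi$ vanishes identically. So $\pi$ is determined by $l$ effective divisors of degree $d$ and $l-1$ scalars, and it ranges over a variety of dimension at most $\Delta=l(d+1)-1$. The tuples $(\pi,\sigma,\phi,a)$ form a constructible set, since all $\sigma_i$ lie in the fixed space $H^0(E_0(\sum_j\bar x_j))$. Hence some fixed $\pi$ occurs for a set of parameters of codimension at most $\Delta$.

Let $B=\mathcal O^l/\pi^*\mathcal O(-1)$, a bundle of rank $l-1$ and degree $d$. A circuit with relation $\pi$ is an injective sheaf map $\sigma:B\to E$. By generic smoothness, there is a complex manifold of such triples $(\sigma,\phi,a)$ whose tangent space at some point projects onto a space $\mathcal T$ of variations $(\dot\phi,\dot a)$ of codimension at most $\Delta$. We work at that point.

*Linear conditions on $\mathcal T$.* Write $\operatorname{Res}_{\bar x_j}\sigma=a_jm_j$, where $m_j$ is a functional on the fiber of $B$. Every tangent vector satisfies

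$$\phi_j\dot\sigma(x_j)=-\dot\phi_j\sigma(x_j),\qquad\operatorname{Res}_{\bar x_j}\dot\sigma=\dot a_jm_j+a_j\dot m_j.$$

Let $\eta:E\to B\otimes K$ be a homomorphism. Viewed as a map on $E_0$, it has at most a simple pole at each $x_j$, with residue of the form $n_j\phi_j$. It is regular elsewhere, and $\eta(\bar x_j)a_j=0$. The residue theorem for $\operatorname{tr}(\eta\dot\sigma)$ gives

$$\sum_j\Big(m_j\eta(\bar x_j)\dot a_j-\dot\phi_j\sigma(x_j)n_j\Big)=0\qquad\text{on }\mathcal T.\tag{8}$$

Suppose that the left side of (8) vanishes for all variations $(\dot\phi,\dot a)$. Then $m_j\eta(\bar x_j)=0$ and $\sigma(x_j)n_j=0$ for all $j$. These equations say that $\Phi=\sigma\eta$ has no poles as a map $E_0\to E_0\otimes K$. Since $\Phi$ also maps $E$ into $E\otimes K$, it preserves each $\ker\phi_j$. By (R), $\Phi$ is scalar. Its rank is at most $l-1<c$, so $\Phi=0$. As $\sigma$ is injective, $\eta=0$.

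*Counting dimensions.* We have shown that (8) embeds $\operatorname{Hom}(E,B\otimes K)$ in the annihilator of $\mathcal T$. Serre duality and Riemann–Roch now give

$$\Delta\ge h^1(B^*\otimes E)\ge-\chi(B^*\otimes E)=c\big(d-(l-1)h\big).$$

Since $c\ge2l$, this implies $d\le2(l-1)h\le3ke$. $\square$

We now apply Lemma 5.2 with two kinds of nodes $\zeta$.

- **The nodes $z_j$.** For $z_j=(\zeta,\tau_j)$, take an eigenvector $\hat a_j$ of $D(\bar\zeta)$ with eigenvalue $\tau_j$ whose two components are *both* nonzero. This is possible because $\bar z_j$ lies on both curves.
- **The nodes $x_j$.** For $x_j=(\zeta,t)$, take an eigenvector $a_j$ of $D_1(\bar\zeta)$ with eigenvalue $\bar t$, extended by a zero second component.

Because $\bar t$ is a simple root of $p(\bar\zeta,\cdot)$, the eigenspace containing $a_j$ maps isomorphically onto $(E_0)_{\bar x_j}$. The left eigenvector $\phi_j=a_j^*$ is a functional on $(E_0)_{x_j}$. A nonzero polynomial in $(\phi,a)$ remains nonzero for almost every $a$ after the substitution $\phi_j=a_j^*$. We can therefore choose the $a_j$ so that the conclusion of Lemma 5.3 holds. This fixes $Q$, $G$ and $E$.

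For $v\in\mathbb C^{ce+2}$, let $\sigma_v$ be the class of $[Q(s)v]_1$ in the cokernel of $tI-D_1(s)$ on $\Gamma$. We claim that

$$\sigma_v\in H^0(E).\tag{9}$$

It is regular at infinity, because $Q(\infty)=I$. If $D_1(\bar\zeta)a=\bar t_0a$, then modulo the range of $tI-D_1(s)$,

$$\frac{a}{s-\bar\zeta}\equiv\frac{D_1'a}{t-\bar t_0},$$

where $D_1'$ is the coefficient of $s$ in $D_1$. Thus each term of (7) has a pole only at its own point $\bar z_j$ or $\bar x_j$. The pole is simple, and its residue is a multiple of the class of the corresponding eigenvector. Finally, $a_j^*Q(\zeta)=0$ gives $\phi_j\sigma_v(x_j)=0$. This proves (9).

### 5.4 Proof of Proposition 4.1

For small $s>0$, the least eigenvalue of $G(s)$ is $\lambda(s)$, and $\hat\lambda(s)$ is a simple eigenvalue. Let $u(s)$ be a unit eigenvector for $\hat\lambda(s)$, and put $H(s)=G(s)-\lambda(s)I$.

**Lemma 5.4** Let $W(s,t)$ be a nonzero polynomial vector of degree at most $\delta$ such that the class of $[QW]_1$ vanishes identically on $\Gamma$. Then, as $s\downarrow0$,

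$$|u(s)^*W(s,\lambda(s))|=O(s^{e-2\delta})\,\|W(s,\lambda(s))\|.\tag{10}$$

**Proof:** Dividing by a power of $q$ affects neither the hypothesis nor the conclusion. So assume that $q$ does not divide $W$.

The affine conic is parameterized by $\omega=t-s\in\mathbb C\setminus\{0\}$, with $t+s=1/\omega$. The row vector $(1,\omega)$ is a left eigenvector of $D_2(s)$ with eigenvalue $t$. Consider the rational function

$$\vartheta=(1,\omega)\,[Q(s)W(s,t)]_2$$

on the conic. We show that $\vartheta=0$.

Its possible affine poles are the points $(\bar\zeta,\pm\tau_j)$, where $z_j=(\zeta,\tau_j)$, and they are at most simple. At $(\bar\zeta,-\tau_j)$ the residue vanishes, because a left and a right eigenvector for different eigenvalues have product zero. To treat $\bar z_j$, let $\hat\rho_j$ be the row vector paired with $\hat a_j$ in (7). The residue of the class of $[QW]_1$ at $\bar z_j$ is $-\hat\rho_jW(\bar z_j)$ times the class of $[\hat a_j]_1$. The latter class is nonzero, since $\tau_j$ is a simple root of $p(\bar\zeta,\cdot)$. Hence $\hat\rho_jW(\bar z_j)=0$, and $\vartheta$ is regular at $\bar z_j$.

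The growth of $\vartheta$ at $\omega=0$ and $\omega=\infty$ now shows that $\omega^\delta\vartheta$ is a polynomial in $\omega$ of degree at most $2\delta+1$.

At $z_j$ we have $\hat a_j^*QW=0$. The first component contributes zero, because the left eigenvector $[\hat a_j]_1^*$ annihilates the range of $\tau_jI-D_1(\zeta)$. The second component $[\hat a_j]_2^*$ is a nonzero multiple of $(1,\omega)$. So $\vartheta(z_j)=0$. This gives $e/2>2\delta+1$ zeros, and therefore $\vartheta=0$.

It follows that $u(s)^*W(s,\hat\lambda(s))=0$. By Lemma 5.1, $u(s)^*W(s,\lambda(s))=O(s^e)$.

On the conic, $\omega^\delta W$ is a nonzero polynomial vector of degree at most $2\delta$. Hence $W(s,\hat\lambda(s))$ vanishes at $s=0$ to order at most $2\delta$. Since $e>2\delta$, the same holds for $W(s,\lambda(s))$. This proves (10). $\square$

**Proof of Proposition 4.1:** Let $V\subseteq\mathbb C^{ce+2}$ have dimension at most $k$ and an orthonormal basis $(v_i)$. Put $\sigma_i=\sigma_{v_i}$. For small $s>0$,

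$$\sum_i\xi_iv_i\in\operatorname{range}H(s)\iff\sum_i\xi_i\,\sigma_i(s,\lambda(s))=0.\tag{11}$$

Consider a circuit among the $\sigma_i$, say $\sigma_1,\dots,\sigma_l$, with relation $\pi$. By (9) and Lemma 5.3, its degree satisfies

$$d\le3ke=312k^2<(\delta+1)(\delta+2)/2.$$

Hence some nonzero ternary form $g_1$ of degree $\delta$ vanishes on the divisor of $\pi_1$. It does not vanish identically on $\Gamma$, because $\Gamma$ is irreducible and $\delta<e$. Each $g_1\pi_i/\pi_1$ is a regular section of $\mathcal O_\Gamma(\delta)$, and so is the restriction of a form $g_i$ of degree $\delta$. After dehomogenizing, the vector $W=\sum_ig_iv_i$ satisfies the hypothesis of Lemma 5.4.

There are finitely many circuits. For small $s>0$ they are exactly the minimally dependent subsets of the vectors $\sigma_i(s,\lambda(s))$, and the corresponding vectors $W(s,\lambda(s))$ are nonzero.

For such an $s$, choose among the $\sigma_i(s,\lambda(s))$ a basis of their span with maximal volume. By Cramer's rule, every other vector is a combination of this basis with coefficients of modulus at most one. By (11), every $w\in V\cap\operatorname{range}H(s)$ is therefore a sum of at most $k$ multiples of circuit vectors $W(s,\lambda(s))$, each of norm at most $\sqrt k\,\|w\|$. Now (10) gives

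$$|u(s)^*w|=O(s^{54k})\,\|w\|.$$

Since $\sqrt{\gamma(s)}$ has exact order $s^{52k}$, this is the complex version of (6).

Finally, regard $\mathbb C^{ce+2}$ as a real space of dimension $416k^2+4\le n$. The pencil becomes real symmetric, and $\mathbb Cu(s)$ becomes the plane $\mathcal U(s)$. Every real subspace of dimension at most $k$ lies in a complex subspace of dimension at most $k$, so (6) holds. To reach order $n$, append a zero diagonal block to $G$. This changes neither $\lambda(s)$ nor $\mathcal U(s)$, and (6) follows by projecting $V$ onto the original coordinates. $\square$

## Appendix: Known Results

**Lemma A.1** ([5], [2, Section 4 and Lemma A.1]) Let $\mathcal F$ be as in Assumption 1, and let $f$ be a quadratic function that is nonnegative on $\mathcal F$. Then there are $\mu,\mu'\ge0$ such that

$$f(x)-\mu(U^2-x^TTx)-\mu'(x^TTx-U_0^2)\ge0\qquad\text{for all }x\in\mathbb R^n.$$

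For $U_0=0$ this is the S-lemma. For $T\succ0$ it is Lagrange duality for the equivalent convex problem.

**Theorem A.1** ([6]) A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic map on a smooth semialgebraic manifold is $C^1$ on a dense open subset.

**Theorem A.2** (Rellich; see [13]) A real symmetric matrix that depends analytically on one real parameter has, locally, analytic eigenvalues and an analytic orthonormal basis of eigenvectors.

**Theorem A.3** ([12, 16]) Let $p(s,t)$ be a real polynomial of degree $e$ in which $t^e$ has coefficient one. If $p(s,\cdot)$ has only real roots for every real $s$, then $p(s,t)=\det(tI-B_0-sB_1)$ for some real symmetric $B_0,B_1$ of order $e$.

Section 5 also uses the following standard facts over $\mathbb C$ [11]: Bertini's theorem, generic smoothness, the residue theorem, Serre duality and Riemann–Roch for bundles on a smooth projective curve, and the fact that every section of $\mathcal O_\Gamma(\delta)$ on a smooth plane curve $\Gamma$ is the restriction of a form of degree $\delta$.
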